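# A Short Proof of Estimation and Variable Selection Consistency for Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression fits a multivariate linear model under a rank constraint, with a group lasso penalty on the rows of the coefficient matrix. Chen & Huang (2012) showed that the estimated matrix and the three factors of its singular value decomposition are $\sqrt n$-consistent, and that irrelevant predictors are discarded. Their proof uses local coordinates on two Stiefel manifolds. We give a short, self-contained proof of all these statements. Its main step is an identity, obtained by summation by parts, that controls the singular values and singular vectors at once. No coordinates, Taylor expansions or matrix perturbation theorems are needed. The proof applies to every global minimizer and allows random penalty parameters and repeated singular values.

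KEYWORDS: group lasso, reduced-rank regression, singular value decomposition, summation by parts

## 1. INTRODUCTION

Expression levels at several time points, or returns on several assets, are often regressed on a single pool of predictors. The sparse reduced-rank regression (SRRR) of Chen & Huang (2012) explains such responses by a few factors built from a few of the predictors. Their main theorem says that the coefficient matrix and its singular value decomposition (SVD) are estimated at the rate $n^{-1/2}$. A companion theorem says that the irrelevant predictors are removed.

This paper asks how little is needed to prove these theorems. There are two tasks. The first is to locate the estimator, although the parameter set is not a linear space. The second is to pass from the estimated matrix to its factors, which depend on it nonlinearly. The original proof handles both by parametrizing the factors through exponential maps and expanding the criterion in these coordinates.

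We treat the tasks separately. The first uses only the fact that the parameter set is closed and contains the true matrix (Section 2). For the second, we write each matrix as a nonnegative combination of partial isometries. The squared distance between two matrices then splits into nonnegative terms, among which are the errors we wish to bound (Section 3). Both theorems follow in a few lines (Section 4). All proofs are given in full in the Appendix.

Other work has already removed the manifold from the first task. Bunea, She & Wegkamp (2012) and She (2017) proved oracle inequalities for global minimizers. The closest work is He & Huang (2016), who obtained convergence rates and selection consistency for the global SRRR minimizer in growing dimension, under sub-Gaussian errors. We use the same standard comparison of the criterion at the estimator and at the truth. Their results do not cover the SVD factors, for which one would usually turn to Wedin (1972) or Yu, Wang & Samworth (2015). Our main simplification is in this second task, and Section 5 compares the arguments.

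## 2. SPARSE REDUCED-RANK REGRESSION

### 2.1 The model

We observe an $n\times p$ predictor matrix $\mathbf X$ and an $n\times q$ response matrix

$$\mathbf Y=\mathbf X\mathbf C_*+\mathbf E,\tag{1}$$

where $\mathbf C_*$ has rank $r\ge1$ and $\mathbf E$ is the error matrix. We write $\mathbf C^i$ for row $i$ of $\mathbf C$ and $\mathbf X_i$ for column $i$ of $\mathbf X$. The inner product is $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^T\mathbf B)$, and $\|\cdot\|$ is the Frobenius norm.

### 2.2 The penalized criterion

Given penalty parameters $\lambda_{n,i}\ge0$, which may depend on the data, the SRRR criterion is

$$Q(\mathbf C)=\|\mathbf Y-\mathbf X\mathbf C\|^2+\sum_{i=1}^p\lambda_{n,i}\|\mathbf C^i\|.\tag{2}$$

Chen & Huang state their theorems for a local minimizer of $Q$ among matrices of rank exactly $r$. We minimize $Q$ over

$$\mathcal M=\{\mathbf C\in\mathbb R^{p\times q}:\operatorname{rank}(\mathbf C)\le r\}$$

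and then show that the minimizer has rank $r$. The set $\mathcal M$ is closed, being defined by the vanishing of all minors of order $r+1$.

## 3. GEOMETRY OF THE SINGULAR VALUE DECOMPOSITION

Every $\mathbf C\in\mathcal M$ has a reduced SVD $\mathbf C=\mathbf U\mathbf D\mathbf V^T$. Here $\mathbf U=(\mathbf u_1,\dots,\mathbf u_r)$ and $\mathbf V=(\mathbf v_1,\dots,\mathbf v_r)$ have orthonormal columns, and $\mathbf D$ is diagonal with entries $d_1\ge\dots\ge d_r\ge0$. Set $d_{r+1}=0$ and define the gaps and partial sums

$$g_k=d_k-d_{k+1}\ge0,\qquad \mathbf W_k=\sum_{j\le k}\mathbf u_j\mathbf v_j^T,\qquad k=1,\dots,r.$$

Each $\mathbf W_k$ has operator norm one, and $\|\mathbf W_k\|^2=k$. Summation by parts gives

$$d_j=\sum_{k\ge j}g_k,\qquad \mathbf C=\sum_{k=1}^r g_k\mathbf W_k.\tag{3}$$

Fix an SVD $\mathbf C_*=\mathbf U_*\mathbf D_*\mathbf V_*^T$, and define $d_{*k}$, $g_{*k}$ and $\mathbf W_{*k}$ in the same way.

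**Lemma 1** *For every $\mathbf C\in\mathcal M$ and every reduced SVD of $\mathbf C$,*

$$\|\mathbf D-\mathbf D_*\|^2+\sum_{k=1}^r g_kg_{*k}\|\mathbf W_k-\mathbf W_{*k}\|^2\le\|\mathbf C-\mathbf C_*\|^2.\tag{4}$$

The first term controls the singular values. The sum controls $\mathbf W_k$ wherever there is a gap, and differences of the $\mathbf W_k$ give the products $\mathbf u_k\mathbf v_k^T$. The next lemma separates the two factors of such a product. For distinct singular values only the case $m=1$ is needed, in which $\mathbf R$ is a sign.

**Lemma 2** *Let $\mathbf F,\mathbf F_*\in\mathbb R^{p\times m}$ and $\mathbf G,\mathbf G_*\in\mathbb R^{q\times m}$ have orthonormal columns. There is an $m\times m$ orthogonal matrix $\mathbf R$ such that*

$$\|\mathbf F-\mathbf F_*\mathbf R\|^2+\|\mathbf G-\mathbf G_*\mathbf R\|^2\le2\,\|\mathbf F\mathbf G^T-\mathbf F_*\mathbf G_*^T\|^2.\tag{5}$$

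## 4. ASYMPTOTIC ANALYSIS

Let $n\to\infty$ with $p$, $q$ and $\mathbf C_*$ fixed. We assume the following throughout.

C1. $\mathbf X^T\mathbf X/n$ converges to a positive definite matrix (in probability, if $\mathbf X$ is random).

C2. The nonzero rows of $\mathbf C_*$ are those with index $i\le p_0$.

C3. $\|\mathbf X^T\mathbf E\|=O_P(\sqrt n)$.

Conditions C1 and C2 are those of Chen & Huang. They do not list C3, but they use it in the proofs of both theorems. It holds, for example, if $\mathbf X$ is nonrandom and the rows of $\mathbf E$ are uncorrelated with mean zero and covariance $\boldsymbol\Sigma_e$, because then $\mathbb E\|\mathbf X^T\mathbf E\|^2=\operatorname{tr}(\mathbf X^T\mathbf X)\operatorname{tr}(\boldsymbol\Sigma_e)=O(n)$.

**Theorem 1** *(Consistency of parameter estimation). Assume $\lambda_{n,i}=O_P(\sqrt n)$ for $i\le p_0$.*

*(i) With probability tending to one, $Q$ attains its minimum on $\mathcal M$ and every minimizer $\widehat{\mathbf C}$ has rank $r$. In particular, $\widehat{\mathbf C}$ is then a local minimizer among matrices of rank $r$. Moreover, $\|\widehat{\mathbf C}-\mathbf C_*\|=O_P(n^{-1/2})$.*

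*(ii) For any reduced SVD $\widehat{\mathbf C}=\widehat{\mathbf U}\widehat{\mathbf D}\widehat{\mathbf V}^T$, there is a random orthogonal matrix $\mathbf R$ commuting with $\mathbf D_*$ such that*

$$\|\widehat{\mathbf U}-\mathbf U_*\mathbf R\|+\|\widehat{\mathbf D}-\mathbf D_*\|+\|\widehat{\mathbf V}-\mathbf V_*\mathbf R\|=O_P(n^{-1/2}).$$

*If $d_{*1},\dots,d_{*r}$ are distinct, $\mathbf R$ is a diagonal matrix of signs. After a choice of signs in the SVD, $\widehat{\mathbf U}$, $\widehat{\mathbf D}$ and $\widehat{\mathbf V}$ are then $\sqrt n$-consistent for $\mathbf U_*$, $\mathbf D_*$ and $\mathbf V_*$.*

The bounds are uniform over the choice of minimizer and of its SVD. The result contains Theorem 1 of Chen & Huang, which assumes $\lambda_{n,i}/\sqrt n\to0$ for $i\le p_0$. They also identify the factors only up to signs, and their proof assumes distinct singular values through their Lemma 6. The matrix $\mathbf R$ cannot be dispensed with: $(\mathbf U_*\mathbf R,\mathbf D_*,\mathbf V_*\mathbf R)$ is another SVD of $\mathbf C_*$, and the data cannot distinguish the two.

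**Theorem 2** *(Consistency of variable selection). Assume in addition that $\lambda_{n,i}/\sqrt n\to\infty$ in probability for $i>p_0$. Let $\widehat{\mathbf C}$ be a minimizer from Theorem 1, or any other $\sqrt n$-consistent local minimizer of $Q$ among matrices of rank $r$. Then*

$$\Pr(\widehat{\mathbf C}^i=\mathbf 0)\to1\quad(i>p_0),\qquad \Pr(\widehat{\mathbf C}^i\ne\mathbf 0)\to1\quad(i\le p_0).$$

*Whenever $\widehat{\mathbf C}$ has rank $r$, the matrices $\widehat{\mathbf C}$ and $\widehat{\mathbf U}$ have the same zero rows.*

Since the penalties may be random, the theorems apply directly to the adaptive weights $\lambda_{n,i}=\lambda_n\|\widetilde{\mathbf C}^i\|^{-\gamma}$, $\gamma>0$, in the style of Zou (2006). It suffices that the pilot estimator $\widetilde{\mathbf C}$ is $\sqrt n$-consistent with no zero row, that $\lambda_n=O(\sqrt n)$, and that $\lambda_nn^{(\gamma-1)/2}\to\infty$.

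## 5. COMPARISON WITH RELATED PROOFS

### 5.1 The coefficient matrix and its zero rows

The proof of Theorem 1(i) is what remains of the argument of He & Huang (2016) when the dimensions are fixed. Their case distinction over a cone and their entropy bound serve the high-dimensional setting and are not needed here.

The proof of Theorem 2 rests on a first-order condition, as in Zou (2006) and Chen & Huang (2012). We obtain the condition by rescaling one row, which preserves the rank and makes $Q$ a quadratic in one variable. This is a local form of the row deletion used by He & Huang, so it also applies to local minimizers.

### 5.2 The factors

Chen & Huang control the factors through the exponential map and their Lemmas 3–6. The shortest alternative we know from the literature combines part (i) with the singular vector bound of Yu et al. (2015). Written out, that route has the following steps:

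1. Pass to the Gram matrices and bound their difference.
2. Apply an eigenvalue perturbation theorem (Weyl or Hoffman–Wielandt).
3. Bound an eigenvector residual from above, and from below on the complementary eigenspace.
4. Align the bases by a Procrustes rotation.
5. Check that one rotation serves for both the left and the right vectors.

Here the single identity (6) below replaces steps 1–3, including the theorem cited in step 2. Lemma 2 performs steps 4 and 5 together. Beyond the existence of the SVD, they use only elementary norm inequalities.

The ingredients have a history. Summation by parts is a classical way to prove von Neumann's trace inequality (Mirsky 1975; Grigorieff 1991). Dropping the sum in (4) leaves the Frobenius case of the inequality of Mirsky (1960). Our observation is that the diagonal terms of the double sum, if kept, are exactly the singular vector errors needed here. A related bound for one spectral projection is the curvature lemma of Vu & Lei (2013). Lemma 2 is a two-sided version of the usual Procrustes estimate, which appears in Yu et al. (2015); see also Tu, Boczar, Simchowitz, Soltanolkotabi & Recht (2016).

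## APPENDIX

**Proof of Lemma 1.** By (3),

$$\langle\mathbf D,\mathbf D_*\rangle=\sum_{k,l}g_kg_{*l}\min(k,l),\qquad \langle\mathbf C,\mathbf C_*\rangle=\sum_{k,l}g_kg_{*l}\langle\mathbf W_k,\mathbf W_{*l}\rangle.$$

Since $\|\mathbf C\|=\|\mathbf D\|$ and $\|\mathbf C_*\|=\|\mathbf D_*\|$, expanding the squares gives

$$\|\mathbf C-\mathbf C_*\|^2=\|\mathbf D-\mathbf D_*\|^2+\sum_{k,l}g_kg_{*l}\,\bigl\{2\min(k,l)-2\langle\mathbf W_k,\mathbf W_{*l}\rangle\bigr\}.\tag{6}$$

Because $\mathbf W_{*l}$ has operator norm one, $\langle\mathbf W_k,\mathbf W_{*l}\rangle=\sum_{j\le k}\mathbf u_j^T\mathbf W_{*l}\mathbf v_j\le k$. By symmetry it is also at most $l$. Thus every term of the double sum is nonnegative. For $k=l$ the expression in braces equals $\|\mathbf W_k-\mathbf W_{*k}\|^2$. Keeping only these terms gives (4). ■

**Proof of Lemma 2.** Put $\mathbf A=\mathbf R^T\mathbf F_*^T\mathbf F$ and $\mathbf B=\mathbf R^T\mathbf G_*^T\mathbf G$. Using an SVD of $\mathbf F_*^T\mathbf F+\mathbf G_*^T\mathbf G$, choose the orthogonal matrix $\mathbf R$ so that $\mathbf M=(\mathbf A+\mathbf B)/2$ is symmetric positive semidefinite. Both $\mathbf A$ and $\mathbf B$ have operator norm at most one, so the eigenvalues of $\mathbf M$ lie in $[0,1]$. Hence

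$$\langle\mathbf A,\mathbf B\rangle=\|\mathbf M\|^2-\tfrac14\|\mathbf A-\mathbf B\|^2\le\operatorname{tr}\mathbf M.$$

This proves (5), whose left side is $4m-4\operatorname{tr}\mathbf M$ and whose right side is $4m-4\langle\mathbf A,\mathbf B\rangle$. ■

**Proof of Theorem 1.** Let $s_n$ be the smallest eigenvalue of $\mathbf X^T\mathbf X$. By C1, $s_n/n$ has a positive limit, so we may work on the event $s_n>0$. By C3 and the assumption on the penalties,

$$\delta_n:=\frac1{s_n}\Bigl(2\|\mathbf X^T\mathbf E\|+\sum_{i\le p_0}\lambda_{n,i}\Bigr)=O_P(n^{-1/2}).$$

(i) Write $\boldsymbol\Delta=\mathbf C-\mathbf C_*$. The difference $\|\mathbf C^i\|-\|\mathbf C_*^i\|$ is at least $-\|\boldsymbol\Delta\|$ for $i\le p_0$ and is nonnegative for $i>p_0$. Therefore

$$Q(\mathbf C)-Q(\mathbf C_*)\ge\|\mathbf X\boldsymbol\Delta\|^2-2\langle\mathbf X^T\mathbf E,\boldsymbol\Delta\rangle-\|\boldsymbol\Delta\|\sum_{i\le p_0}\lambda_{n,i}\ge s_n\|\boldsymbol\Delta\|\,(\|\boldsymbol\Delta\|-\delta_n).$$

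The nonempty closed set $\{\mathbf C\in\mathcal M:Q(\mathbf C)\le Q(\mathbf C_*)\}$ thus lies in the ball $\|\boldsymbol\Delta\|\le\delta_n$ and is compact. So $Q$ attains its minimum on $\mathcal M$. By Lemma 1, every minimizer satisfies

$$\|\widehat{\mathbf D}-\mathbf D_*\|\le\|\widehat{\mathbf C}-\mathbf C_*\|\le\delta_n.\tag{7}$$

With probability tending to one $\delta_n<d_{*r}$. Then $\widehat d_r>0$, so $\widehat{\mathbf C}$ has rank $r$.

(ii) The bound for $\widehat{\mathbf D}$ is (7), which also gives $\widehat g_k\ge g_{*k}-2\delta_n$. For each $k$ with $g_{*k}>0$, Lemma 1 therefore yields

$$\|\widehat{\mathbf W}_k-\mathbf W_{*k}\|=O_P(n^{-1/2}).\tag{8}$$

These indices include $r$, and they are the right endpoints of the blocks on which $d_{*1},\dots,d_{*r}$ is constant. Let $J=\{j+1,\dots,k\}$ be such a block, and let the subscript $J$ select columns. With $\widehat{\mathbf W}_0=\mathbf W_{*0}=\mathbf 0$, (8) gives

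$$\widehat{\mathbf U}_J\widehat{\mathbf V}_J^T-\mathbf U_{*J}\mathbf V_{*J}^T=(\widehat{\mathbf W}_k-\mathbf W_{*k})-(\widehat{\mathbf W}_j-\mathbf W_{*j})=O_P(n^{-1/2}).$$

Lemma 2 supplies an orthogonal $\mathbf R_J$ for which $\widehat{\mathbf U}_J-\mathbf U_{*J}\mathbf R_J$ and $\widehat{\mathbf V}_J-\mathbf V_{*J}\mathbf R_J$ are $O_P(n^{-1/2})$. Let $\mathbf R$ be block diagonal with blocks $\mathbf R_J$. It commutes with $\mathbf D_*$, which is a multiple of the identity on each block. If the singular values are distinct, every block has size one and $\mathbf R_J=\pm1$. ■

**Proof of Theorem 2.** Suppose $\widehat{\mathbf C}^i\ne\mathbf 0$. Multiplying this row by $1+t$, with $|t|<1$, preserves the rank and changes $Q$ by exactly

$$t\,\bigl\{\lambda_{n,i}\|\widehat{\mathbf C}^i\|-2\langle\mathbf X_i^T(\mathbf Y-\mathbf X\widehat{\mathbf C}),\widehat{\mathbf C}^i\rangle\bigr\}+t^2\|\mathbf X_i\widehat{\mathbf C}^i\|^2.$$

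At a local minimizer the coefficient of $t$ vanishes. The Cauchy–Schwarz inequality and (1) then give

$$\lambda_{n,i}\le2\|\mathbf X_i^T(\mathbf Y-\mathbf X\widehat{\mathbf C})\|\le2\|\mathbf X^T\mathbf E\|+2\|\mathbf X^T\mathbf X\|\,\|\widehat{\mathbf C}-\mathbf C_*\|.\tag{9}$$

The right side is $O_P(\sqrt n)$ by C1, C3 and $\sqrt n$-consistency. For $i>p_0$ the probability of (9) therefore tends to zero, and so does $\Pr(\widehat{\mathbf C}^i\ne\mathbf 0)$. For $i\le p_0$, the row $\widehat{\mathbf C}^i$ converges in probability to $\mathbf C_*^i\ne\mathbf 0$. Finally, $\|\widehat{\mathbf C}^i\|=\|\widehat{\mathbf U}^i\widehat{\mathbf D}\|$, and $\widehat{\mathbf D}$ is invertible when $\widehat{\mathbf C}$ has rank $r$, so the zero rows agree. ■

## REFERENCES

Bunea, F., She, Y., & Wegkamp, M. H. (2012), "Joint variable and rank selection for parsimonious estimation of high-dimensional matrices," *The Annals of Statistics*, 40, 2359–2388.

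Chen, L., & Huang, J. Z. (2012), "Sparse reduced-rank regression for simultaneous dimension reduction and variable selection," *Journal of the American Statistical Association*, 107, 1533–1545. Result numbers refer to the manuscript of March 27, 2012.

Grigorieff, R. D. (1991), "A note on von Neumann's trace inequality," *Mathematische Nachrichten*, 151, 327–328.

He, K., & Huang, J. Z. (2016), "Asymptotic properties of adaptive group Lasso for sparse reduced rank regression," arXiv:1609.06806.

Mirsky, L. (1960), "Symmetric gauge functions and unitarily invariant norms," *Quarterly Journal of Mathematics*, 11, 50–59.

Mirsky, L. (1975), "A trace inequality of John von Neumann," *Monatshefte für Mathematik*, 79, 303–306.

She, Y. (2017), "Selective factor extraction in high dimensions," *Biometrika*, 104, 97–110.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., & Recht, B. (2016), "Low-rank solutions of linear matrix equations via Procrustes flow," arXiv:1507.03566.

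Vu, V. Q., & Lei, J. (2013), "Minimax sparse principal subspace estimation in high dimensions," *The Annals of Statistics*, 41, 2905–2947.

Wedin, P.-Å. (1972), "Perturbation bounds in connection with singular value decomposition," *BIT Numerical Mathematics*, 12, 99–111.

Yu, Y., Wang, T., & Samworth, R. J. (2015), "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 102, 315–323.

Zou, H. (2006), "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, 101, 1418–1429.
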